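# A Short Proof of Dimension-Free Rounding for Kernel Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal design is a probability distribution over measurements, and classical ways of rounding it need at least as many samples as there are dimensions. Camilleri, Katz-Samuels and Jamieson removed this requirement with their robust inverse propensity score (RIPS) estimator, which works in any Hilbert space and tolerates heavy tails and misspecification. They prove their main theorem through three separate operator estimates: for the variance, the regularization bias and the misspecification bias. We replace all three by one scalar identity, evaluated at two points. The complete proof takes about ten lines and gives a slightly sharper bound for the same estimator. We also supply the robust mean in closed form, so that no outside concentration result is needed, and deduce a regret bound for misspecified kernel bandits.

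## 1 Introduction

We work in the model of Camilleri, Katz-Samuels and Jamieson (2021), henceforth CKJ. A finite set of arms $\mathcal X\subset\mathbb R^d$ carries unknown mean rewards $\mu_x$. A learner who picks $x_t\in\mathcal X$ at time $t$ sees
$$y_t=\mu_{x_t}+\xi_t .$$

**Assumption 1.** A feature map $\phi$ into a real Hilbert space $\mathcal H$ is given. Some $\theta_*\in\mathcal H$ and $h\ge0$ satisfy $|\mu_x-\langle\theta_*,\phi(x)\rangle|\le h$ for every arm $x$.

**Assumption 2.** Every arm has $|\mu_x|\le B$.

**Assumption 3.** The noise $\xi_t$ is independent of $x_t$ and of the past, with $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2\le\sigma^2$.

The learner is told $B$ and $\sigma$, but neither $\theta_*$ nor $h$.

### 1.1 Experimental design and rounding

Each round of an elimination algorithm must estimate $\langle\theta_*,v\rangle$ for all $v$ in a finite set $\mathcal V\subset\mathcal H$. For a distribution $\lambda$ on $\mathcal X$ and a regularization level $\gamma>0$, put
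$$A=A(\lambda)=\sum_{x\in\mathcal X}\lambda_x\,\phi(x)\phi(x)^\top+\gamma I,\qquad \|v\|_{A^{-1}}^2=\langle v,A^{-1}v\rangle .$$
The operator $A$ is self-adjoint and, since $\gamma>0$, invertible.

If $\tau$ measurements could be allocated in the exact proportions $\lambda$, ridge regression would have stochastic error of order at most $\sigma\|v\|_{A^{-1}}/\sqrt\tau$ in direction $v$. Rounding $\tau\lambda$ to integers, as in Allen-Zhu et al. (2017), requires $\tau$ to grow with the dimension. The main theorem of CKJ, their Theorem 1, obtains this rate, with $\sqrt{B^2+\sigma^2}$ in place of $\sigma$, under no condition on the dimension.

### 1.2 Main contributions

- We give a short proof of that theorem, for the same estimator under the same hypotheses (Theorem 1). It uses no operator inequality, operator square root or resolvent identity.
- The proof improves the bound. Regularization combines with the other errors in quadrature, and fitting a single vector $\widehat\theta$ no longer doubles the bias.
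- We add two consequences, neither of which is needed for Theorem 1. A closed-form robust mean gives the bound for every sample size (Corollary 1), and a doubling algorithm then attains the regret rate of CKJ (Theorem 2).

## 2 The RIPS estimator and its guarantee

The procedure takes a scalar mean estimator as an input.

**Definition 1.** An estimator $\widehat\mu$ is *$\delta$-robust*, with constants $c_0,c_1$, if the following holds. Given $n\ge c_1\log(1/\delta)$ i.i.d. samples of variance $\nu^2$, it lies within $c_0\sqrt{\nu^2\log(1/\delta)/n}$ of their expectation with probability at least $1-\delta$.

This definition concerns i.i.d. samples, so in Theorem 1 the noise is identically distributed, as is implicit in CKJ. Corollary 1 drops that requirement.

> **Algorithm 1: RIPS (CKJ).**
> **Input:** a finite set $\mathcal V\subset\mathcal H\setminus\{0\}$, a design $\lambda$, a sample size $\tau$, a level $\gamma>0$ and an estimator $\widehat\mu$.
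>
> 1. Draw $x_1,\dots,x_\tau$ independently from $\lambda$ and observe $y_1,\dots,y_\tau$.
> 2. For each $v\in\mathcal V$, let $W^{(v)}=\widehat\mu\big(\{\langle A^{-1}v,\phi(x_t)\rangle\, y_t\}_{t=1}^\tau\big)$.
> 3. Let $\widehat\theta$ minimize $D(\theta)=\max_{v\in\mathcal V}|\langle\theta,v\rangle-W^{(v)}|\,/\,\|v\|_{A^{-1}}$.

CKJ choose $\lambda$ to minimize $\max_v\|v\|_{A^{-1}}$. The theorem below holds for every $\lambda$. The minimum in step 3 is attained, because it is a distance to a linear subspace of $\mathbb R^{\mathcal V}$.

**Theorem 1.** *Let $\widehat\mu$ be $\delta/|\mathcal V|$-robust, let $\tau\ge c_1\log(|\mathcal V|/\delta)$, and set*
$$s=c_0\sqrt{\frac{(B^2+\sigma^2)\log(2|\mathcal V|/\delta)}{\tau}} .$$
*With probability at least $1-\delta$, every $v\in\mathcal V$ satisfies*
$$|W^{(v)}-\langle\theta_*,v\rangle|\le\sqrt{\gamma\|\theta_*\|^2+(h+s)^2}\;\|v\|_{A^{-1}},\tag{1}$$
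$$|\langle\widehat\theta,v\rangle-W^{(v)}|\le s\,\|v\|_{A^{-1}}.\tag{2}$$

Both coefficients are at most $R=\sqrt\gamma\|\theta_*\|+h+s$. Hence $W^{(v)}$ has error at most $R\|v\|_{A^{-1}}$, and $\langle\widehat\theta,v\rangle$ has error at most $2R\|v\|_{A^{-1}}$. These are exactly the two assertions of Theorem 1 of CKJ.

*Proof.* Let $(x,y)$ denote one sample. For $v\in\mathcal V$ put
$$u=A^{-1}v,\qquad g=\langle u,\phi(x)\rangle,\qquad a=\sqrt{\mathbb E g^2},\qquad b=\sqrt\gamma\,\|u\| .$$
The equation $v=Au$ says that
$$\langle\theta,v\rangle=\mathbb E\big[g\,\langle\theta,\phi(x)\rangle\big]+\gamma\langle\theta,u\rangle\qquad\text{for all }\theta\in\mathcal H.\tag{3}$$
At $\theta=u$ this gives $\|v\|_{A^{-1}}^2=a^2+b^2$. At $\theta=\theta_*$ it gives
$$\big|\mathbb E[gy]-\langle\theta_*,v\rangle\big|=\big|\mathbb E\big[g\,(\mu_x-\langle\theta_*,\phi(x)\rangle)\big]-\gamma\langle\theta_*,u\rangle\big|\le h\,a+\sqrt\gamma\|\theta_*\|\,b.\tag{4}$$
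Now $W^{(v)}$ is a robust mean of copies of $gy$, and $\mathbb E(gy)^2\le(B^2+\sigma^2)a^2$ because $\mathbb E[y^2\mid x]\le B^2+\sigma^2$. By Definition 1 and a union bound, with probability at least $1-\delta$,
$$|W^{(v)}-\mathbb E[gy]|\le s\,a\qquad\text{for all }v\in\mathcal V.\tag{5}$$
Adding (4) and (5) bounds the error by $(h+s)\,a+\sqrt\gamma\|\theta_*\|\,b$, and Cauchy–Schwarz in $\mathbb R^2$ yields (1).

Finally, $\bar\theta=A^{-1}\mathbb E[y\,\phi(x)]$ satisfies $\langle\bar\theta,v\rangle=\mathbb E[gy]$ for every $v$. Since $a\le\|v\|_{A^{-1}}$, (5) gives $D(\widehat\theta)\le D(\bar\theta)\le s$, which is (2). ∎

The proof also covers $\gamma=0$ whenever $A$ is invertible.

### 2.1 Comparison to the original proof

Both proofs center $W^{(v)}$ at $\mathbb E[gy]$ and take a union bound, as Definition 1 dictates. They differ in how the errors are related to $\|v\|_{A^{-1}}$. CKJ do this three times:

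- for the variance, through the operator inequality $A^{-1}(A-\gamma I)A^{-1}\preceq A^{-1}$;
- for the regularization bias, through a resolvent identity and a factorization into operator square roots;
- for the misspecification bias, through a second use of the operator inequality.

Here the errors are left in terms of the two numbers $a$ and $b$, where their bounds are immediate. The design norm enters through the equality $\|v\|_{A^{-1}}^2=a^2+b^2$.

This also bypasses a slip in the appendix of the arXiv version of CKJ. The regularization estimate there passes through
$$|v^\top A^{-1/2}(A/\gamma)^{-1/2}\theta_*|\le|v^\top A^{-1/2}\theta_*| .$$
For $\gamma=1$, $A=\mathrm{diag}(1,4)$, $v=(1,1)$ and $\theta_*=(1,-2)$, this reads $1/2\le0$. The step is easy to repair and their conclusion is correct.

The right side of (1) cannot be reduced by any constant factor. Take one arm with $\phi(x)=v=1$ and $\mu_x=B=\sigma=0$, and let $\theta_*=\pm h$. The right side equals $h$. Both signs produce the same data, and no number is closer than $h$ to both.

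### 2.2 A robust mean in closed form

Theorem 1, like the original, takes $\widehat\mu$ as given. Its only role is to deliver (5). The learner knows the bound $(B^2+\sigma^2)a^2$ on the second moment, so an explicit average suffices. The following lemma is Catoni's (2012) exponential moment argument with a convenient influence function.

**Lemma 1.** *Let $S,L>0$, and let $Z_1,\dots,Z_\tau$ be independent with common mean $m$ and $\mathbb EZ_t^2\le S^2$. Put*
$$\alpha=\frac1S\sqrt{\frac{2L}{\tau}},\qquad M=\frac1{\alpha\tau}\sum_{t=1}^\tau\operatorname{arsinh}(\alpha Z_t).$$
*Then $|M-m|\le S\sqrt{2L/\tau}$ with probability at least $1-2e^{-L}$.*

*Proof.* For real $z$ we have $e^{\operatorname{arsinh}z}=z+\sqrt{1+z^2}\le1+z+z^2/2$. By independence,
$$\mathbb Ee^{\alpha\tau M}\le(1+\alpha m+\alpha^2S^2/2)^\tau\le e^{\alpha\tau m+L}.$$
By Markov's inequality, $M-m$ exceeds $2L/(\alpha\tau)=S\sqrt{2L/\tau}$ with probability at most $e^{-L}$. Since $\operatorname{arsinh}$ is odd, the same argument applied to $-Z_t$ bounds the other tail. ∎

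**Corollary 1.** *In step 2 of Algorithm 1, take $W^{(v)}=M$ with*
$$Z_t=\langle A^{-1}v,\phi(x_t)\rangle y_t,\qquad S^2=(B^2+\sigma^2)\sum_x\lambda_x\langle A^{-1}v,\phi(x)\rangle^2,\qquad L=\log\frac{2|\mathcal V|}{\delta},$$
*and take $W^{(v)}=0$ if $S=0$. Then the conclusion of Theorem 1 holds with $c_0=\sqrt2$ for every $\tau\ge1$. The noise need not be identically distributed.*

*Proof.* The $Z_t$ are independent, with common mean $\mathbb E[g\mu_x]$ and second moment at most $S^2$. If $S=0$, they vanish almost surely. Thus Lemma 1 and a union bound give (5), and the rest of the proof is unchanged. ∎

With this convention, (1) also holds for $v=0$.

## 3 An algorithm for kernelized bandits

The regret after $T$ steps is $R_T=\sum_{t=1}^T(\max_x\mu_x-\mu_{x_t})$. For a nonempty set $\mathcal U\subseteq\mathcal X$, let $\triangle_{\mathcal U}$ denote the distributions on $\mathcal U$, and define
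$$f(\mathcal U)=\min_{\lambda\in\triangle_{\mathcal U}}\max_{x\in\mathcal U}\|\phi(x)\|^2_{A(\lambda)^{-1}},\qquad F=\max_{\mathcal U}f(\mathcal U).$$
Corollary 1 has no minimum sample size, so we can begin with one sample and double. The algorithm below differs from that of CKJ in this schedule, and in eliminating directly from the estimates $W$.

> **Algorithm 2: elimination with doubling rounds.**
> Start from $\mathcal X_1=\mathcal X$. In round $\ell=1,2,\dots$, set
> $$\tau_\ell=2^{\ell-1},\qquad L_\ell=\log(4\ell^2|\mathcal X|/\delta),\qquad s_\ell=\sqrt{2(B^2+\sigma^2)L_\ell/\tau_\ell}.$$
>
> 1. Play $\tau_\ell$ independent draws from a design attaining $f_\ell=f(\mathcal X_\ell)$.
> 2. For $x\in\mathcal X_\ell$, compute $W_x=W^{(\phi(x))}$ from these draws as in Corollary 1, with $L=L_\ell$.
> 3. Let $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\max_{x'\in\mathcal X_\ell}W_{x'}-W_x\le4s_\ell\sqrt{f_\ell}\}$.

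**Theorem 2.** *Let $\beta=\sqrt{\gamma\|\theta_*\|^2+h^2}$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T\ge1$,*
$$R_T\le2hT+12\sqrt F\left(\beta T+4\sqrt{(B^2+\sigma^2)\,T\,\log\frac{4|\mathcal X|(\log_2 2T)^2}{\delta}}\right).$$

The proof is in Appendix A. If some arm has $\|\phi(x)\|^2\ge\gamma$, then
$$F\ge f(\{x\})=\frac{\|\phi(x)\|^2}{\|\phi(x)\|^2+\gamma}\ge\frac12,$$
so the term $2hT$ is absorbed by the next one. CKJ absorb the same term by implicitly taking $F\ge1$. What remains is the rate in their Theorem 3, without its additive logarithmic term.

## 4 Related work

The RIPS estimator and its guarantee are due to CKJ, who build on the inverse propensity estimator of Tao et al. (2018). Lee et al. (2021) proposed a similar robust estimator independently. Mason et al. (2022) apply the theorem to level set estimation, and Tajdini et al. (2025) extend the method to noise of infinite variance. In well-specified adversarial kernel bandits, Zhang et al. (2026) bound the regularization bias by applying Cauchy–Schwarz to its closed form. We know of no earlier proof of the full theorem that treats the three errors together.

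**Splitting the design norm.** The closest precedent for our argument is Proposition 1 of Vakili et al. (2021). For a fixed set of observations, it writes the Gaussian process posterior variance as a squared worst-case noiseless error plus a noise term. See also Kanagawa et al. (2018, Section 3.4). The equality $\|v\|_{A^{-1}}^2=a^2+b^2$ is the population form of that fact, and the viewpoint goes back to minimax linear estimation (Donoho, 1994). We claim no novelty for the equality. Our contribution is to derive the whole RIPS guarantee from (3).

**Robust means.** The function $\operatorname{arsinh}$ belongs to the class of influence functions of Catoni (2012). Averaging such a function directly under a second moment bound appears in Catoni and Giulini (2017) and Holland (2019). Bubeck et al. (2013) use a truncated mean in the same way for bandits.

**Misspecified models.** Elimination with geometrically growing rounds is used by Lattimore et al. (2020) for linear bandits and by Bogunovic and Krause (2021) for kernels. Appendix A follows this standard scheme and, like CKJ, stops the induction once the bias exceeds the stochastic error. Maran and Szepesvári (2026) reduce the factor multiplying $h$ under additional spectral assumptions.

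## 5 Conclusion

The RIPS guarantee follows from testing the equation $v=Au$ against $u$ and against $\theta_*$. The first test computes the design norm and the second computes the bias. With Lemma 1, the whole argument needs only Cauchy–Schwarz, Markov's inequality and a union bound. We have not revisited the pure exploration analysis of CKJ or their project-then-round baseline.

## References

- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang (2017). Near-optimal design of experiments via regret minimization. *ICML*.
- I. Bogunovic and A. Krause (2021). Misspecified Gaussian process bandit optimization. arXiv:2111.05008.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory*. arXiv:1209.1727.
- R. Camilleri, J. Katz-Samuels and K. Jamieson (2021). High-dimensional experimental design and kernel bandits. *ICML*. arXiv:2105.05806.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
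- O. Catoni and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- M. Holland (2019). Distribution-robust mean estimation via smoothed random perturbations. arXiv:1906.10300.
- M. Kanagawa, P. Hennig, D. Sejdinovic and B. Sriperumbudur (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*. arXiv:1911.07676.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang and X. Zhang (2021). Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. arXiv:2102.05858.
- D. Maran and C. Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
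- B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak and L. Jain (2022). Nearly optimal algorithms for level set estimation. *AISTATS*. arXiv:2111.01768.
- A. Tajdini, J. Scarlett and K. Jamieson (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
- C. Tao, S. Blanco and Y. Zhou (2018). Best arm identification in linear bandits with linear dimension dependency. *ICML*.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu (2021). Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262.
- Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.

## A Regret of the doubling algorithm, Proof of Theorem 2

Write $m_x=\langle\theta_*,\phi(x)\rangle$. Let $x^\circ$ maximize $m_x$ over $\mathcal X$, and put $\Delta_x=m_{x^\circ}-m_x$. By Assumption 1, playing $x$ costs regret at most $\Delta_x+2h$.

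The coefficient in (1) is at most $\beta+s$. Conditionally on the rounds before $\ell$, the argument of Corollary 1 therefore gives
$$|W_x-m_x|\le(\beta+s_\ell)\sqrt{f_\ell}\qquad\text{for all }x\in\mathcal X_\ell,\tag{6}$$
except with probability at most $2|\mathcal X|e^{-L_\ell}=\delta/(2\ell^2)$. These probabilities sum to less than $\delta$. Assume from now on that (6) holds in every round. We claim that
$$\Delta_x\le12\sqrt F\,\max\{s_\ell,\beta\}\qquad\text{for all }\ell\text{ and all }x\in\mathcal X_\ell.\tag{7}$$

*The first round.* Use the first design and $v=\phi(x)$ in the proof of Theorem 1. Since $|\mathbb E[gy]|\le Ba\le s_1a$, the estimate $0$ satisfies (5) with $s=s_1$, and hence satisfies (1). So $|m_x|\le(\beta+s_1)\sqrt F$ for every arm, which gives (7) for $\ell=1$.

*Later rounds.* Let $k$ be the first round with $s_k<\beta$, or $k=\infty$ if there is none. In a round $\ell<k$, the errors in (6) are at most $2s_\ell\sqrt{f_\ell}$. By induction $x^\circ$ survives each such round, and every survivor $x$ has
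$$\Delta_x\le W_{x^\circ}-W_x+4s_\ell\sqrt{f_\ell}\le8s_\ell\sqrt F\le12s_{\ell+1}\sqrt F,$$
where we used $s_\ell\le\sqrt2\,s_{\ell+1}$. This proves (7) for $\ell\le k$. For $\ell>k$ we have $\mathcal X_\ell\subseteq\mathcal X_k$, and on $\mathcal X_k$ the bound is already $12\sqrt F\beta$.

*Summation.* If time $t\le T$ lies in round $\ell$, then $2^{\ell-1}\le t<2^\ell$. Thus $\tau_\ell>t/2$ and $\ell\le\log_2 2T$. With $\bar L=\log\big(4|\mathcal X|(\log_2 2T)^2/\delta\big)$, this gives $s_\ell\le2\sqrt{(B^2+\sigma^2)\bar L/t}$. By (7), the regret at time $t$ is at most
$$2h+12\sqrt F\Big(\beta+2\sqrt{(B^2+\sigma^2)\bar L/t}\Big).$$
Summing over $t$ and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves the theorem. ∎
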